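\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\title{A Short Proof of an Explicit Range of $p$ in which\\ $l_p$-minimization Solves $l_0$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wang, Yue and Peng stated a formula for a threshold $p^*$ below which a unique sparsest solution of $Ax=b$ is also the unique solution of $l_p$-minimization. Their theorem is false as printed, already for a $2\times3$ integer matrix. We prove the corrected theorem, in which the condition number is taken over sparse vectors, with the larger threshold $\ln(1+1/t)/\ln(1+\kappa)$. Here $t$ is the sparsity and $\kappa$ is at most the restricted condition number of order $2t$. The proof consists of the triangle inequality and one comparison of two chords of a concave function. With a constant $\kappa$ that also depends on $b$, the same proof works under the original hypothesis of uniqueness alone, and even without it. Examples show that a correction is unavoidable and that the new threshold is asymptotically sharp.
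\end{abstract}
\textbf{keywords:} sparse recovery, $l_0$-minimization, $l_p$-minimization, restricted condition number, concavity

\section{INTRODUCTION}
Sparse recovery asks for a solution of a consistent system $Ax=b$ with as few nonzero entries as possible, where $A\in\mathbb R^{n\times m}$, $n<m$ and $b\neq0$. This is the $l_0$-minimization
\begin{equation}\label{P0}
\min_{x\in\mathbb R^m}\|x\|_0\quad s.t.\quad Ax=b,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Throughout, $x^*$ is a solution of \eqref{P0} and $t=\|x^*\|_0$. The problem is NP-hard \cite{Nat}, and a common substitute is the $l_p$-minimization
\begin{equation}\label{Pp}
\min_{x\in\mathbb R^m}\|x\|_p^p=\sum_{i=1}^m|x_i|^p\quad s.t.\quad Ax=b,\qquad 0<p\le1 .
\end{equation}

Many results on \eqref{Pp} use the restricted isometry constant $\delta_k$, the least $\delta$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ whenever $\|z\|_0\le k$. Chartrand \cite{Cha} shows that \eqref{Pp} recovers $x^*$ for small $p$ if $\delta_{2t+1}<1$, and Foucart and Lai \cite{FL} give conditions that are invariant under scaling of $A$. Sun \cite{Sun} needs only $\delta_{2t}<1$; see \cite{WLZ} for further explicit ranges of $p$. These proofs cut a null vector into blocks and compare the $l_2$- and $l_p$-norms of the blocks. Malioutov, \c{C}etin and Willsky \cite{MCW} work with the ordered entries of null vectors, and Chen and Gu \cite{CG} obtain a non-explicit threshold from the continuity of the null space constant.

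Without any uniqueness assumption, Peng, Yue and Li \cite{PYL} prove that every solution of \eqref{Pp} solves \eqref{P0} when $p$ is small; Fung and Mangasarian \cite{FM} had treated bounded systems. The threshold in \cite{PYL} already has the form $\ln(1+1/t)/\ln K$, with $K$ defined through the extreme points of an auxiliary polytope.

Wang, Yue and Peng \cite{WYP} propose a closed formula. For $A$ of full rank, $m\ge3$ and $\lambda\ge1$, put $S^*=\|A^T(AA^T)^{-1}b\|_0$, $s=\min\{S^*,\lfloor (m-1)/2\rfloor\}$ and
\begin{equation}\label{pstar}
p^*(\lambda)=\frac{\ln(1+1/s)}{\ln C(\lambda)},\qquad
C(\lambda)=\frac{\sqrt2+1}{2}\left[\frac{(\lambda-1)(m-3)}{2}+\lambda+\sqrt{\frac12}\right].
\end{equation}
In \cite{WYP} this number is written as a maximum of two terms, and $\lfloor (m-1)/2\rfloor$ appears as the integer part of $(m-2.5)/2$, plus one. Their main result, \cite[Theorem 4]{WYP}, is the following.

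\medskip
\noindent\textbf{Printed claim.} \emph{If \eqref{P0} has a unique solution, then it is the unique solution of \eqref{Pp} for $0<p<p^*(\lambda)$, where $\lambda=\lambda_{\max}(A^TA)/\lambda_{\min^+}(A^TA)$ is the ratio of the largest to the smallest positive eigenvalue of $A^TA$.}
\medskip

This claim is false (Example 1), so it cannot be proved as it stands. To locate the error, let $u$ and $W$ be the best constants in
\begin{equation}\label{uW}
u\|z\|_2\le\|Az\|_2\le W\|z\|_2\qquad(\|z\|_0\le2t).
\end{equation}
The argument in \cite{WYP} rests on the two premises
\begin{equation}\label{prem}
u>0\qquad\text{and}\qquad\lambda\ge W^2/u^2 ,
\end{equation}
which it draws from its Corollary 3 and Lemma 1. But $u>0$ means that \emph{all} vectors with at most $t$ nonzero entries have distinct images, and this does not follow from uniqueness for one $b$. The second premise is derived by padding an eigenvector of a principal submatrix of $A^TA$ with zeros, which need not give an eigenvector of $A^TA$. What that argument supports is the printed conclusion with \eqref{prem} as a hypothesis.

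Theorem 1 below proves this corrected statement in full, for a larger range of $p$ that does not involve $m$. The proof compares $x^*$ directly with a competing solution. It needs no null space property, block decomposition, inner product estimate, H\"older inequality, compactness or extreme points, and it uses no result of \cite{WYP}. Theorem 2 applies the same proof to an arbitrary system. It covers the original hypothesis of uniqueness alone, as well as the non-unique case left open at the end of \cite{WYP}.

Section 2 records one elementary estimate. Section 3 contains the theorems, followed by the examples, and Section 4 concludes.

We write $a_j$ for the $j$th column of $A$ and $w=\max_j\|a_j\|_2$, so that $u\le w\le W$. For an index set $S$, the vector $x_S$ is obtained from $x$ by setting the entries outside $S$ to zero, and $A_S$ is the matrix with columns $a_j$, $j\in S$. Its column space is $V_S$, and its least singular value is $\sigma_{\min}(A_S)$.

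\section{PRELIMINARIES}
We measure how far a vector is from having $t$ nonzero entries in the usual way.
\begin{definition}
A leading set of $x\in\mathbb R^m$ is a set $S$ of $t$ indices at which $|x_i|$ is largest. The tail of $x$ is $R(x)=\sum_{j\notin S}|x_j|$; it does not depend on how ties are broken.
\end{definition}
Clearly $R(x)>0$ if and only if $\|x\|_0>t$. If $Ax=b$ and $S$ is a leading set of $x$, the triangle inequality gives
\begin{equation}\label{res}
\|b-Ax_S\|_2=\Big\|\sum_{j\notin S}x_ja_j\Big\|_2\le wR(x).
\end{equation}
Estimates of this kind are standard. Babaie-Zadeh, Jutten and Mohimani \cite{BJM} use one to show that a nearly sparse solution lies near the sparsest one, and following an error bound by a comparison of objective values is the usual plan for exact penalties. The step that shortens our proof is the particular comparison in Lemma 1.

\section{MAIN CONTRIBUTION}
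The lemma involves no matrix. It says that, for small $p$, the tail of $x$ costs more than $x$ can save on its $t$ leading entries.

\begin{lemma}
Let $\kappa\ge1$ and
\begin{equation}\label{range}
0<p<\frac{\ln(1+1/t)}{\ln(1+\kappa)} .
\end{equation}
If $\|y\|_0\le t<\|x\|_0$ and $|y_i|\le|x_i|+\kappa R(x)$ for all $i$, then $\|y\|_p^p<\|x\|_p^p$.
\end{lemma}
\begin{proof}
By \eqref{range}, $p<1$ and $(1+\kappa)^p-1<1/t$. Permute and scale $x$ and $y$ together so that $|x_1|\ge\dots\ge|x_m|$ and $|x_{t+1}|=1$. Then $R=R(x)$ satisfies $1\le R\le\sum_{i>t}|x_i|^p$.

The slope of a chord of the concave function $\xi\mapsto\xi^p$ does not increase when its endpoints move to the right. For $i\le t$, comparing the chords over $[1,1+\kappa]$ and $[\,|x_i|,|x_i|+\kappa R\,]$ gives
\[
(|x_i|+\kappa R)^p-|x_i|^p\le R\big((1+\kappa)^p-1\big)<R/t .
\]
Since $y$ has at most $t$ nonzero entries and $|x_1|,\dots,|x_t|$ are the largest moduli in $x$,
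\[
\|y\|_p^p\le\sum_{i\le t}(|x_i|+\kappa R)^p<\sum_{i\le t}|x_i|^p+R\le\|x\|_p^p .\qedhere
\]
\end{proof}

The corrected form of \cite[Theorem 4]{WYP} follows at once.

\begin{theorem}
Suppose that $u>0$ in \eqref{uW}, and let $\kappa=w/u$. Then $x^*$ is the unique solution of \eqref{P0}, and it is the unique solution of \eqref{Pp} for every $p$ in the range \eqref{range}. If $A$ has full rank, this range contains $(0,p^*(\lambda)]$ for every $\lambda\ge\kappa$, in particular for every $\lambda\ge W^2/u^2$.
\end{theorem}
\begin{proof}
Let $x\ne x^*$ satisfy $Ax=b$, and let $S$ be a leading set of $x$. As $\|x^*-x_S\|_0\le2t$, \eqref{uW} and \eqref{res} give
\[
\|x^*-x_S\|_2\le u^{-1}\|b-Ax_S\|_2\le\kappa R(x).
\]
Hence $|x_i^*|\le|x_i|+\kappa R(x)$ for all $i$. Also $\|x\|_0>t$, because $R(x)=0$ would force $x=x_S=x^*$. Lemma 1 now gives $\|x^*\|_p^p<\|x\|_p^p$.

It remains to compare the thresholds. The matrix $A$ has a nonzero null vector, so $u>0$ forces $m\ge2t+1$. Also $t\le S^*$, because $A^T(AA^T)^{-1}b$ solves the system. Thus $t\le s$, while $C(\lambda)>1.2(\lambda+0.7)>1+\lambda\ge1+\kappa$.
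\end{proof}

In particular, the printed claim holds, with its own $\lambda$, whenever the inequality $u^2\ge\lambda_{\min^+}(A^TA)$ asserted in \cite[Lemma 1]{WYP} is true.

When $u=0$, a threshold may have to depend on the entries of $b$ (Example 3). Only the constant in our proof needs to change. For each set $S$ of $t$ indices put
\[
u_S=\begin{cases}\sigma_{\min}(A_S),&b\in V_S,\\[2pt] \operatorname{dist}(b,V_S)/\|x^*\|_\infty,&b\notin V_S,\end{cases}
\qquad\text{and let}\qquad \kappa(A,b)=\frac{w}{\min_{|S|=t}u_S}.
\]
Here the distance is Euclidean and $x^*$ is any fixed solution of \eqref{P0}.

\begin{theorem}
We always have $1\le\kappa(A,b)<\infty$. For $p$ in the range \eqref{range} with $\kappa=\kappa(A,b)$, every solution of \eqref{Pp} solves \eqref{P0}. If \eqref{P0} has a unique solution, then it is the unique solution of \eqref{Pp} for these $p$.
\end{theorem}
\begin{proof}
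If $b\in V_S$, the columns of $A_S$ are independent, since otherwise $b$ would be a combination of fewer than $t$ columns. So every $u_S$ is positive. Moreover $u_S\le w$ when $S$ is the support of $x^*$.

Let $Ax=b$ with $\|x\|_0>t$, and let $S$ be a leading set of $x$. If $b\in V_S$, let $y$ be the solution supported on $S$; then \eqref{res} gives $\|y-x_S\|_2\le\kappa R(x)$. If $b\notin V_S$, let $y=x^*$; then \eqref{res} gives $\|y\|_\infty\le\kappa R(x)$. In either case $y$ solves \eqref{P0}, and $\|y\|_p^p<\|x\|_p^p$ by Lemma 1. This proves both assertions about \eqref{Pp}.
\end{proof}

We note two consequences. The first keeps both the hypothesis and the formula of \cite{WYP} and changes only $\lambda$. The second gives an easily computed threshold for integer data, and hence for rational data after clearing denominators.

\begin{corollary}
Let $A$ have full rank and $m\ge3$. The conclusions of Theorem 2 hold in each of the following cases:

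(a) $0<p<p^*(\lambda)$ with $\lambda=(1+\kappa(A,b))^3$;

(b) $A$ and $b$ have integer entries, $k=\min\{n,S^*\}$, and
\[
0<p<\frac{\ln(1+1/k)}{\ln\big(1+\lambda_{\max}(A^TA)^k\,\|b\|_2\big)} .
\]
\end{corollary}
\begin{proof}
(a) From $t\le S^*$ and $t\le m-1\le3\lfloor(m-1)/2\rfloor$ we get $t\le3s$. Hence $1+1/s\le(1+1/t)^3$, while $C(\lambda)>(1+\kappa(A,b))^3$.

(b) Put $L=\lambda_{\max}(A^TA)^{1/2}$, so that $1\le w\le L$. Independent integer vectors have Gram determinant at least $1$, and all singular values of column submatrices of $A$ are at most $L$. If $b\in V_S$, this gives $\sigma_{\min}(A_S)\ge L^{1-t}$; in particular $\|x^*\|_\infty\le L^{t-1}\|b\|_2$. If $b\notin V_S$, choose columns $B$ of $A_S$ that form a basis of $V_S$. Then $\operatorname{dist}(b,V_S)^2$ is the Gram determinant of $(B,b)$ divided by that of $B$, so it is at least $L^{-2t}$. Therefore $\kappa(A,b)\le L^{2t}\|b\|_2$, and $t\le k$.
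\end{proof}

We close the section with three examples. The first refutes the printed claim, and the other two limit the ways in which it can be repaired.

\begin{example}
Let
\[
A=\begin{pmatrix}1&4&8\\4&7&-4\end{pmatrix},\qquad b=\begin{pmatrix}8\\32\end{pmatrix}.
\]
No two columns are parallel, so $x^*=(8,0,0)^T$ is the unique sparsest solution. Since $AA^T=81I$, the printed claim has $\lambda=1$, $s=1$ and
\[
p^*(1)=\frac{\ln2}{\ln(1+3\sqrt2/4)}>0.95 .
\]
However, $x=(0,4,-1)^T$ also solves the system, and at $p=2/3$
\[
\|x\|_p^p=16^{1/3}+1<4=\|x^*\|_p^p .
\]
The vector $z=(2,-1,0)^T$ has $\|Az\|_2=\|z\|_2$, so $u^2\le1<81=\lambda_{\min^+}(A^TA)$. Thus \cite[Lemma 1]{WYP} fails as well.
\end{example}

\begin{example}
Following Davies and Gribonval \cite{DG}, we use orthonormal rows and a one-dimensional null space. Fix $t\ge1$ and $M>2$. Let $v=(M,\dots,M,-1,\dots,-1)^T\in\mathbb R^{2t+1}$ have $t$ entries equal to $M$, and let the rows of $A$ be an orthonormal basis of $v^\perp$. A vector $z$ with $\|z\|_0\le2t$ has a zero entry, so $\langle z,v\rangle^2\le(\|v\|_2^2-1)\|z\|_2^2$ and
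\[
\|Az\|_2^2=\|z\|_2^2-\frac{\langle z,v\rangle^2}{\|v\|_2^2}\ge\frac{\|z\|_2^2}{\|v\|_2^2}.
\]
As $w\le1$, we get $w/u\le M\sqrt{2t+1}$. Take $x^*=(M,\dots,M,0,\dots,0)^T$ with $t$ nonzero entries, and $b=Ax^*$. By Theorem 1, $x^*$ is the unique solution of \eqref{Pp} when
\[
p<\frac{\ln(1+1/t)}{\ln(1+M\sqrt{2t+1})}.
\]
On the other hand $\|x^*-v\|_p^p=t+1$ and $\|x^*\|_p^p=tM^p$, so recovery fails when $p\ge\ln(1+1/t)/\ln M$. The ratio of the two thresholds tends to $1$ as $M\to\infty$. Hence Theorem 1 is asymptotically sharp for every fixed $t$. Since $AA^T=I$ for all $M$, no positive threshold can depend only on $m$, $n$, $S^*$ and the eigenvalues of $A^TA$, even when $u>0$.
\end{example}

\begin{example}
Fix a $3\times4$ matrix $A$ whose null space is spanned by $(2,2,-1,-1)^T$. For $\varepsilon>0$ let $x^*=(2,2+\varepsilon,0,0)^T$ and $b=Ax^*$. The solutions are
\[
(2-2\theta,\ 2+\varepsilon-2\theta,\ \theta,\ \theta)^T,\qquad\theta\in\mathbb R .
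\]
For $\theta\ne0$ they have at least three nonzero entries, so $x^*$ is the unique sparsest solution, although $u=0$. Given any $p\in(0,1]$, the solution with $\theta=1$ has objective value $2+\varepsilon^p<2^{1+p}<\|x^*\|_p^p$ once $\varepsilon$ is small. So under uniqueness alone, no positive threshold can depend only on $A$, $t$ and $S^*$.
\end{example}

\section{CONCLUSION}
The threshold of \cite{WYP} is invalid with the eigenvalue ratio of the whole matrix, and valid with the corresponding ratio over vectors with at most $2t$ nonzero entries. The corrected theorem, in a stronger form, follows from the estimate \eqref{res} and the chord comparison of Lemma 1. The same two steps give an explicit version of the equivalence theorem of \cite{PYL}.

Two limitations remain. The constants $u$ and $\kappa(A,b)$ are minima over sets of columns, or are built from such minima, so they are harder to compute than the eigenvalues of $A^TA$; Example 2 shows that those eigenvalues cannot replace them. Also, for fixed $\delta_{2t}<1$ and large $t$, the longer arguments of \cite{Sun,WLZ} give wider ranges of $p$, together with stability under noise, which we do not claim here.

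\end{document}
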